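\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ts}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\RAC}{\mathfrak{R}_{\mathrm{AC}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title[Fisher information dissipation at the exact rate]{Fisher information dissipation at the exact rate: Non-reversible stochastic differential equations}
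\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when, and how fast, the relative Fisher information of a non-reversible diffusion decays exponentially. For every smooth Lipschitz drift on $\R^d$, uniform exponential decay holds if and only if the noiseless flow contracts from infinity at a positive rate $\kappa$. The optimal exponent is then $2\min\{\sigma,\kappa\}$, where $\sigma$ is the spectral gap of the non-symmetric generator, and a single solution attains it. No curvature condition and no formula for the invariant distribution are required. The same result holds for a class of superlinear drifts and, with $\kappa=\infty$, on every smooth compact connected domain. We also obtain the exact rate for the relative entropy and a characterization of the log-Sobolev inequality. An example shows that the exact rate can exceed the log-Sobolev constant by an arbitrarily large factor.
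\end{abstract}
\maketitle

\section{Introduction}
The speed at which a non-reversible diffusion approaches equilibrium is a basic question in probability \cite{BGL,FJ}, in the theory of Fokker--Planck equations \cite{ACJ,AE} and in non-equilibrium statistical physics \cite{HKMR,MW}. We study it for the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
dX_t=b(X_t)dt+\sqrt2\,dB_t,
\end{equation}
with a smooth drift $b$ and a $d$-dimensional Brownian motion $B_t$. We compare the law $p_t$ of $X_t$ with the invariant distribution $\pi$ through the relative Fisher information $\I(p_t\|\pi)$.

For $b=-\nabla U$ with $\nabla^2U\succeq\lambda\mathbb I$, the Gamma calculus of Bakry and \'Emery \cite{BE} gives
\begin{equation}\label{old}
\I(p_t\|\pi)\le e^{-2\lambda t}\I(p_0\|\pi).
\end{equation}
For non-gradient drifts, Arnold and Carlen \cite{AC} obtained \eqref{old} from a lower bound on a modified Hessian; see also \cite{ACJ,FJ}. The main theorem of Feng and Li \cite{FL} states \eqref{old} on a compact domain under the condition $\mathfrak R\succeq\lambda\mathbb I$, where $\mathfrak R$ is the tensor of their information Gamma calculus. They later placed both tensors in a one-parameter family \cite{FL2}. These conditions require positivity at every point and a formula for $\pi$. They are not necessary for exponential decay, and the rate in \eqref{old} never exceeds the log-Sobolev constant of $\pi$.

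This paper gives a necessary and sufficient condition for the estimate $\I(p_t\|\pi)\le Ce^{-2\lambda t}\I(p_0\|\pi)$, and shows that the supremum of the admissible $\lambda$ is
\[
\lambda_*=\min\{\sigma,\kappa\}.
\]
Here $\sigma$ is the spectral gap of the generator, and $\kappa$ is the rate at which the ordinary differential equation $\dot x=b(x)$ brings points back from infinity. The condition is simply $\kappa>0$. The result covers all smooth drifts on smooth compact connected domains, which is the setting of \cite{FL}, and all smooth Lipschitz drifts on $\R^d$.

The closest earlier results are of two kinds. For \emph{linear} drifts, Arnold and Erb \cite{AE} found the sharp exponent, and Arnold, Einav and W\"ohrer \cite{AEW,AEW2} found the polynomial corrections, using hypercontractivity to transfer $L^2$ rates to other entropies. In that case $\sigma=\kappa$, so the competition between the two rates is invisible. For \emph{nonlinear} drifts without positive curvature, there are sufficient conditions. Variable curvature bounds are used in \cite{CFG,Mo}. Under dissipativity at large distances, log-Sobolev inequalities and entropy decay are proved by Monmarch\'e and Wang \cite{MW}, by Huang, Kopfer, Monmarch\'e and Ren \cite{HKMR} for kinetic equations, and by Lu \cite{Lu} for gradient drifts. A minimum of a spectral rate and a rate at infinity is familiar for linear weighted norms, from the theory of the essential spectral radius \cite{GHL,Wu}. To our knowledge, neither the exact rate of the Fisher information or the entropy, nor the criterion $\kappa>0$, was known for general nonlinear drifts on $\R^d$.

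Section \ref{sec2} states the results. Sections \ref{sec3} and \ref{sec4} contain the proofs, and Section \ref{sec5} gives examples. The appendix justifies some standard semigroup facts in the non-reversible case.

\section{Main result}\label{sec2}
We first fix the setting and then state the theorems.

\subsection{Notations}
Let $b\in C^\infty(\Omega;\R^d)$. The density of \eqref{SDE} solves the Fokker--Planck equation
\begin{equation}\label{FPE}
\partial_tp_t=-\nabla\cdot(p_tb)+\Delta p_t .
\end{equation}
Let $\pi$ be an invariant probability density. By ellipticity it is unique, smooth and positive. We use the same letter for the measure $\pi(x)dx$. Put
\[
\gamma=\nabla\log\pi-b,\qquad b^*=\nabla\log\pi+\gamma,\qquad \RAC=-\tfrac12\big(Db^*+(Db^*)^\ts\big),
\]
where $D$ denotes the Jacobian matrix. Thus $\nabla\cdot(\pi\gamma)=0$, and $\RAC$ is the Arnold--Carlen tensor. We work in any one of the following settings.
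\begin{itemize}
\item[(A)] $\Omega$ is the closure of a bounded connected open set with smooth boundary and outer normal $n$. The process is normally reflected, so that $(\nabla p_t-p_tb,n)=0$ on $\partial\Omega$. Convexity of $\Omega$ is not assumed.
\item[(B)] $\Omega=\R^d$ and $b$ is globally Lipschitz.
\item[(C)] $\Omega=\R^d$, and the matrices $-\frac12(Db+Db^\ts)$ and $\RAC$ are bounded below by a possibly negative constant.
\end{itemize}
Setting (C) allows superlinear growth. It contains every $b=-\nabla U$ with $\nabla^2U$ bounded below and $e^{-U}$ integrable. In (B) and (C) there is $K>0$ with
\begin{equation}\label{OSL}
(b(x)-b(y),x-y)\le K|x-y|^2,\qquad x,y\in\R^d.
\end{equation}
The existence of $\pi$ is a standing assumption. It is automatic in (A), and also whenever the number $\kappa$ below is positive (Lemma \ref{flow}).

The relative Fisher information and the Kullback--Leibler (KL) divergence of a probability density $p$ are
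\[
\I(p\|\pi)=\int_\Omega\Big|\nabla\log\frac p\pi\Big|^2p\,dx=4\int_\Omega\Big|\nabla\sqrt{\frac p\pi}\Big|^2d\pi,\qquad
\KL(p\|\pi)=\int_\Omega p\log\frac p\pi\,dx .
\]
We set $\I(p\|\pi)=\infty$ if $\sqrt{p/\pi}$ is not in the weighted Sobolev space $H^1(\pi)$. The log-Sobolev inequality LSI($\rho$), for $\rho>0$, states that $2\rho\,\KL(p\|\pi)\le\I(p\|\pi)$ for all $p$. We write $X^x_t$ for the process started at $x$, $P_tf(x)=\E f(X_t^x)$ for its semigroup, and $L=\Delta+(b,\nabla)$ for the generator in $L^2(\pi)$.

\subsection{Main results}
Two exponents take the place of the curvature tensor.

\begin{definition}
Let $\theta(t)$ be the operator norm of $P_t$ on the mean-zero functions in $L^2(\pi)$. In settings (B) and (C), let $\phi_t$ be the flow of $\dot x=b(x)$, and let
\[
a(t)=\limsup_{|x|\to\infty}\frac{|\phi_t(x)|}{|x|}.
\]
The \emph{spectral gap} and the \emph{contraction rate at infinity} are
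\[
\sigma=\sup_{t>0}\frac{-\log\theta(t)}t,\qquad \kappa=\sup_{t>0}\frac{-\log a(t)}t ,
\]
with the value $+\infty$ allowed. In setting (A) we put $\kappa=\infty$. Finally, $\lambda_*=\min\{\sigma,\kappa\}$.
\end{definition}

By \eqref{OSL}, the flow exists for all $t\ge0$ and $a(t)\le e^{Kt}$. The number $a(t)$ is the infimum of those $c\ge0$ for which $|\phi_t(x)|-c|x|$ is bounded above. Hence $a$, like $\theta$, is submultiplicative, and both suprema are also limits as $t\to\infty$. The condition $\kappa>0$ means that $a(T)<1$ for one $T>0$. Under this condition, $\sigma$ is the smallest real part of a nonzero eigenvalue of $-L$ (Lemma \ref{slow}).

\begin{theorem}[Exact Fisher information dissipation]\label{thm1}
The following statements hold in each of the settings {\rm(A), (B), (C)}.
\begin{itemize}
\item[(i)] There are constants $C,\lambda>0$ such that
\begin{equation}\label{decay}
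\I(p_t\|\pi)\le Ce^{-2\lambda t}\,\I(p_0\|\pi)\qquad\text{for all $t\ge0$ and all $p_0$}
\end{equation}
if and only if $\kappa>0$.
\item[(ii)] If $\kappa>0$, then $\lambda_*>0$, and \eqref{decay} holds for every $\lambda\in(0,\lambda_*)$ with some $C=C_\lambda$. Moreover, \eqref{old} holds for all $t\ge t_\lambda$, where $t_\lambda$ does not depend on $p_0$.
\item[(iii)] If $\kappa>0$, there is a smooth positive density $p_0$ with $\I(p_0\|\pi)<\infty$ and
\[
\lim_{t\to\infty}\frac1t\log\I(p_t\|\pi)=\lim_{t\to\infty}\frac1t\log\KL(p_t\|\pi)=-2\lambda_*.
\]
Hence \eqref{decay} fails for every $\lambda>\lambda_*$, even if $C$ may depend on $p_0$.
\end{itemize}
\end{theorem}

The proof is given in Section \ref{sec3}. It also characterizes the log-Sobolev inequality in terms of the drift alone.

\begin{corollary}\label{col2}
The invariant distribution satisfies a log-Sobolev inequality if and only if $\kappa>0$. If LSI($\rho$) holds, then $\rho\le\lambda_*$.
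\end{corollary}

The rate $\lambda_*$ passes to other functionals.

\begin{corollary}\label{col3}
Let $0<\lambda<\lambda_*$. There is a constant $C$ such that the following hold for all $p_0$ and $t\ge0$.
\begin{itemize}
\item[(i)] KL divergence decay and regularization:
\[
\KL(p_t\|\pi)+\I(p_{t+1}\|\pi)\le Ce^{-2\lambda t}\,\KL(p_0\|\pi).
\]
\item[(ii)] Wasserstein-2 distance decay: $\mathrm W_2(p_t,\pi)\le Ce^{-\lambda t}\sqrt{\KL(p_0\|\pi)}$.
\item[(iii)] $L^1$ distance decay: $\int_\Omega|p_t-\pi|dx\le Ce^{-\lambda t}\sqrt{\KL(p_0\|\pi)}$.
\end{itemize}
\end{corollary}

When the spectral gap is the smaller exponent, the worst-case decay is determined up to a constant factor. We write $f\asymp g$ if $f/g$ stays between two positive constants for $t\ge0$.

\begin{theorem}[Endpoint rate]\label{thm2}
Suppose that $\sigma<\kappa$. Let $m+1$ be the size of the largest Jordan block among the eigenvalues of $-L$ with real part $\sigma$. Then
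\[
\sup_{p_0}\frac{\I(p_t\|\pi)}{\I(p_0\|\pi)}\asymp\sup_{p_0}\frac{\KL(p_t\|\pi)}{\KL(p_0\|\pi)}\asymp(1+t)^{2m}e^{-2\sigma t},
\]
where each supremum is over the densities with a finite nonzero denominator.
\end{theorem}

\begin{remark}[Comparison with information Gamma calculus]
In the compact setting of \cite{FL}, Theorem \ref{thm1} needs no condition on the drift, and the rate is $\sigma$. In every setting, a criterion that yields \eqref{old} for all $t\ge0$ also yields LSI($\lambda$). If $\rho$ is the best log-Sobolev constant, this gives
\[
\lambda\le\rho\le\lambda_* .
\]
This applies to the tensors of \cite{BE,AC,FL} and to any refinement of them. Example \ref{ex2} shows that $\lambda_*/\rho$ can be arbitrarily large. For $\lambda>\rho$, a constant $C>1$ in \eqref{decay} is therefore unavoidable.
\end{remark}

\begin{remark}[Comparison with the Arnold--Carlen tensor]
Both $\RAC$ and $\mathfrak R$ contain $\nabla^2\log\pi$. In setting (B) we have no bound on this matrix, so differentiating $\I$ in time does not even show that $\I(p_t\|\pi)\le C\I(p_0\|\pi)$ for $t\le1$. Lemma \ref{short} proves this estimate by another route.
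\end{remark}

\begin{remark}[Comparison with linear and dissipative drifts]
For $b(x)=-Ax$ with $A$ positively stable, both $\sigma$ and $\kappa$ equal the least real part of an eigenvalue of $A$, and we recover the exponent of \cite{AE} for non-degenerate noise. If $(Qx,b(x))\le-c|x|^2$ for large $x$, with $c>0$ and $Q$ positive definite, then $\kappa>0$. Hence dissipativity at large distances, of the kind assumed in \cite{HKMR,Lu,MW}, implies our condition. Example \ref{ex3} shows that the converse fails.
\end{remark}

\begin{remark}
The constants $C_\lambda$ and $t_\lambda$ depend on $\Omega$ and $b$, and we do not make them explicit. Where the curvature criteria or the dimension-free bounds of \cite{Lu} apply, they remain more informative for short times. When $\kappa\le\sigma$, we do not decide whether \eqref{decay} holds at $\lambda=\lambda_*$. Both answers occur for linear drifts \cite{AE,AEW}.
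\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

\subsection{Motivation}
A density can relax slowly because it contains a slow eigenmode, or because it puts mass far away. The proof shows that there is no third mechanism. It has three steps.
\begin{itemize}
\item A point mass at $x$ follows the flow, and its density has bounded $L^2(\pi)$ norm after a time close to $\kappa^{-1}\log|x|$. This also gives a log-Sobolev inequality.
\item Over one unit of time, the Fisher information is controlled by its initial value, and also by the initial entropy. So the two functionals have the same exponent.
\item We cut a density into a bulk, which decays at the spectral rate, and a tail, which we treat as a mixture of point masses. Eigenfunctions and distant point masses give matching lower bounds.
\end{itemize}

\noindent\textbf{Notations:} Constants $C,c>0$ may change from line to line. They do not depend on time, on the starting point or on the initial density. We write $\br x=(1+|x|^2)^{1/2}$, $\pi(f)=\int f\,d\pi$, and $\|\cdot\|_q$ for the norm of $L^q(\pi)$. For $h\ge0$ in $L^1(\pi)$, put
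\[
\Ent(h)=\pi(h\log h)-\pi(h)\log\pi(h),\qquad \J(h)=\int\frac{|\nabla h|^2}hd\pi=4\|\nabla\sqrt h\|_2^2 .
\]
Both functionals are convex and homogeneous of degree one, hence subadditive. Both are lower semicontinuous in $L^1(\pi)$. We call $h\geq0$ a \emph{$\pi$-density} if $\pi(h)=1$. In that case $\Ent(h)=\pi(\Psi(h))$, where $\Psi(u)=u\log u-u+1\ge0$.

Let $P_t^*$ be the adjoint of $P_t$ in $L^2(\pi)$. It is the Markov semigroup of $L^*=\Delta+(b^*,\nabla)$. Let $k_t^x$ be the $\pi$-density of $X_t^x$. If $p_0=h\pi$, then the solution of \eqref{FPE} is $p_t=h_t\pi$, where
\[
h_t=P_t^*h=\int k_t^x\,h(x)\,\pi(dx),\qquad \I(p_t\|\pi)=\J(h_t),\qquad\KL(p_t\|\pi)=\Ent(h_t).
\]
By Jensen's inequality, $\Ent(h_t)$ is nonincreasing.

The sub-Gaussian norm of a random vector is $\|Z\|_\sg=\inf\{s>0:\E e^{|Z|^2/s^2}\le2\}$. A stochastic integral whose quadratic variation is at most a constant $v$ has sub-Gaussian norm at most $C\sqrt v$.

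We use the following standard facts; see the appendix for (F2) and (F3).
\begin{itemize}
\item[(F1)] For $h,W\ge0$,
\[
\pi(hW)\le\Ent(h)+\pi(h)\log\pi(e^W),\qquad \Ent(h)\le\Var_\pi(h)/\pi(h).
\]
For a $\pi$-density $h$ and $r>1$,
\[
\frac{\|h-1\|_2^2}{2\|h\|_\infty}\le\Ent(h)\le\frac r{r-1}\log\|h\|_r ,
\]
where $h$ is assumed bounded in the first inequality.
\item[(F2)] If $h$ lies between two positive constants and $\Phi\in C^\infty(0,\infty)$, then
\[
\pi(\Phi(h))-\pi(\Phi(h_t))=\int_0^t\pi\big(\Phi''(h_s)|\nabla h_s|^2\big)ds .
\]
The same holds for $P_t$. In particular, $\Ent(h)-\Ent(h_t)=\int_0^t\J(h_s)ds$.
\item[(F3)] LSI($\rho$) implies the Poincar\'e inequality $\rho\Var_\pi(f)\le\|\nabla f\|_2^2$, the bound $\pi(e^{\delta|x|^2})<\infty$ for some $\delta>0$, and
\[
\theta(t)\le e^{-\rho t},\qquad \Ent(h_t)\le e^{-2\rho t}\Ent(h).
\]
It also implies $\|P_t^*f\|_q\le\|f\|_r$ whenever $0<q-1\le e^{2\rho t}(r-1)$.
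\item[(F4)] Assume \eqref{OSL}. For smooth bounded $f$ with bounded gradient and $\inf f>0$,
\[
|\nabla P_tf|\le e^{Kt}P_t|\nabla f|,\qquad
P_t(f\log f)-P_tf\log P_tf\le\frac{e^{2Kt}-1}{2K}P_t\frac{|\nabla f|^2}f .
\]
For bounded measurable $f\ge0$ and $q>1$, Wang's Harnack inequality states that
\[
P_1f(x)\le\big(P_1f^q(y)\big)^{1/q}\exp\Big(\frac{c_K|x-y|^2}{q-1}\Big),\qquad c_K=\frac K{2(1-e^{-2K})} .
\]
See \cite{W97} and \cite[Section 2.3]{Wbook}. Reversibility is not required.
\end{itemize}

\subsection{The flow at infinity}
We first compare the diffusion with the deterministic flow.

\begin{lemma}\label{flow}
Consider setting {\rm(B)} or {\rm(C)}. For every $T>0$,
\begin{equation}\label{track}
\sup_{x\in\R^d}\ \sup_{t\le T}\|X_t^x-\phi_t(x)\|_\sg<\infty .
\end{equation}
If $0<\alpha<\kappa$, there are $\delta,C>0$ such that
\begin{equation}\label{moment}
\E e^{\delta|X_t^x|^2}\le C\exp\big(Ce^{-2\alpha t}|x|^2\big),\qquad t\ge0,\ x\in\R^d .
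\end{equation}
In that case an invariant distribution exists, and $\pi(e^{\delta|x|^2})<\infty$.
\end{lemma}

\begin{proof}
Put $Y_t=X_t^x-\phi_t(x)$. It\^o's formula, \eqref{OSL} and $\Delta\br y\le d$ give
\[
0\le e^{-Kt}\br{Y_t}\le1+td+\sqrt2\int_0^te^{-Ks}\Big(\frac{Y_s}{\br{Y_s}},dB_s\Big).
\]
The last term has quadratic variation at most $2t$. This proves \eqref{track}.

Choose $T$ with $a(T)<e^{-\alpha T}$. Then there is $R$ such that $|\phi_T(y)|\le e^{-\alpha T}|y|+R$ for all $y$. Let $Z_j=|X^x_{jT}-\phi_T(X^x_{(j-1)T})|$. The Markov property and \eqref{track} give $\|Z_j\|_\sg\le C$. By induction,
\[
|X^x_{nT}|\le e^{-\alpha nT}|x|+\sum_{j=1}^ne^{-\alpha(n-j)T}(R+Z_j).
\]
By the triangle inequality, the sum has bounded sub-Gaussian norm. For $t=nT+s$ with $0\le s<T$, use \eqref{track} once more, together with $|\phi_s(y)|\le C(1+|y|)$. We obtain $|X_t^x|\le Ce^{-\alpha t}|x|+Z$ with $\|Z\|_\sg\le C$, and \eqref{moment} follows.

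The Krylov--Bogoliubov theorem now gives an invariant distribution. Let $F_n=\min\{e^{\delta|x|^2},n\}$. Then $\pi(F_n)=\pi(P_tF_n)$, and $P_tF_n$ is bounded both by $n$ and by the right side of \eqref{moment}. Letting $t\to\infty$ gives $\pi(F_n)\le C$. Now let $n\to\infty$.
\end{proof}

The next lemma turns \eqref{moment} into a bound on the transition density, and then into a log-Sobolev inequality. The route from the Harnack inequality to a defective log-Sobolev inequality is due to Wang \cite{W97}, and it was used for non-reversible diffusions in \cite{MW,HKMR}. Removing the defect is also a known step; see \cite{Wgap}.

\begin{lemma}\label{kernel}
In all three settings, $\Ent(k_1^x)\le C\br x^2$. If $0<\alpha<\kappa$, there are $r\in(1,2)$ and $C$ such that
\begin{equation}\label{kr}
\log\|k_t^x\|_r\le C\big(1+e^{-2\alpha t}|x|^2\big),\qquad t\ge1,\ x\in\Omega .
\end{equation}
If $\kappa>0$, then $\pi$ satisfies a log-Sobolev inequality, and the embedding $H^1(\pi)\subset L^2(\pi)$ is compact.
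\end{lemma}

\begin{proof}
Consider first (B) and (C). Fix a ball of $\pi$-measure greater than $1/2$. Let $f\ge0$ be bounded and $q\ge2$. By invariance, the ball contains a point $y$ with $P_1f^q(y)\le2\|f\|_q^q$. Hence (F4) gives
\begin{equation}\label{harn}
P_1f(x)\le C\|f\|_q\exp\Big(\frac{2c_K|x|^2}{q-1}\Big).
\end{equation}
For $q=2$, duality yields $\log\|k_1^x\|_2\le C\br x^2$, and (F1) gives the first claim.

If $0<\alpha<\kappa$, take $q>2$ with $2c_K/(q-1)\le\delta$, and apply $P_{t-1}$ to \eqref{harn}. By \eqref{moment},
\[
P_tf(x)\le C\|f\|_q\exp(Ce^{-2\alpha t}|x|^2).
\]
This is \eqref{kr} with $r=q/(q-1)$. Since $\pi(e^{\delta|x|^2})<\infty$, it also shows that $P_T\colon L^q\to L^{2q}$ has finite norm $M$ for some $T$. Interpolating with the contraction $P_T\colon L^1\to L^1$ gives, for $0\le s\le1$,
\[
\|P_Th\|_{q_2(s)}\le M^s\|h\|_{q_1(s)},\qquad \frac1{q_j(s)}=1-s+\frac s{jq}.
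\]
Let $h$ be a $\pi$-density of the form $u^2+\epsilon$, with $u\in C_c^\infty$ and $\epsilon>0$. Both sides equal $1$ at $s=0$. Differentiating there, we get
\[
\Big(1-\frac1{2q}\Big)\Ent(P_Th)\le\log M+\Big(1-\frac1q\Big)\Ent(h).
\]
Integrating the second inequality of (F4) against $\pi$ gives $\Ent(h)\le\Ent(P_Th)+C\J(h)$. Together these show that $\Ent(h)\le C(\J(h)+1)$. By homogeneity and density,
\begin{equation}\label{defective}
\Ent(u^2)\le C\big(\|\nabla u\|_2^2+\|u\|_2^2\big),\qquad u\in H^1(\pi).
\end{equation}
In setting (A), $k_t^x$ is bounded uniformly in $x$ and $t\ge1$, which gives the first two claims. There \eqref{defective} follows from the Sobolev inequality.

By \eqref{defective}, the squares of the functions in the unit ball of $H^1(\pi)$ are uniformly integrable. With Rellich's theorem on bounded sets, this gives the compact embedding. Since $\Omega$ is connected, a Poincar\'e inequality follows. A Poincar\'e inequality and \eqref{defective} together imply a log-Sobolev inequality \cite[Proposition 5.1.3]{BGL}.
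\end{proof}

\subsection{Relative Fisher information over unit time}
The following splitting will be used twice. It is related to the truncation arguments of \cite{CG} and to the weighted Pinsker inequalities of \cite{BV}. The point is that the entropy controls the \emph{square} of a norm of the bulk, and a weighted mass of the tail, with no logarithmic loss.

\begin{lemma}\label{split}
Let $1<r<2$, and let $V\ge0$ satisfy $\pi(e^{cV})<\infty$ for some $c>0$. There is $C$ such that every $\pi$-density $h$ can be written as $h=h^\flat+h^\sharp$, with $h^\flat,h^\sharp\ge0$ and
\[
\|h^\flat-1\|_r^2\le C\Ent(h),\qquad \pi(h^\sharp)\le\Ent(h),\qquad\pi(Vh^\sharp)\le C\Ent(h).
\]
\end{lemma}

\begin{proof}
Define $s$ by $1/r=1/2+1/s$. Put $\beta=2c/s$ and $w=e^{2+\beta V}$, so that $\sqrt w\in L^s(\pi)$. Let $h^\flat=\min\{h,w\}$ and $h^\sharp=h-h^\flat$. On $\{h>w\}$ we have
\[
\Psi(h)\ge h(\log h-1)\ge(1+\beta V)h^\sharp .
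\]
This gives the two bounds on $h^\sharp$. Since $w\ge1$, we also have $(\sqrt{h^\flat}-1)^2\le(\sqrt h-1)^2\le\Psi(h)$. By H\"older's inequality,
\[
\|h^\flat-1\|_r\le\|\sqrt{h^\flat}-1\|_2\,\|\sqrt w+1\|_s\le C\sqrt{\Ent(h)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{short}
Assume LSI($\rho$). There is $C$ such that, for all $h\ge0$ in $L^1(\pi)$,
\begin{align}
\J(P_t^*h)&\le C\J(h),\qquad0\le t\le1,\label{stab}\\
\J(P_1^*h)&\le C\Ent(h).\label{smooth}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Setting (B).} We use an integration by parts formula of the type of Driver \cite{Dr} and Wang \cite{Wibp}, and we include its derivation.

\emph{Step 1: a formula for $\nabla h_t$.} Fix $t\in(0,1]$, $\xi\in\R^d$, and $\ell\in C^1[0,t]$ with $\ell(t)=1$. The process $X^x_s+\epsilon\ell(s)\xi$ solves \eqref{SDE} with $B_s$ replaced by $B_s+\int_0^s\eta^\epsilon_u\,du$, where
\[
\sqrt2\,\eta_s^\epsilon=b(X^x_s)-b(X^x_s+\epsilon\ell(s)\xi)+\epsilon\ell'(s)\xi .
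\]
For $F\in C_c^\infty$, Girsanov's theorem gives
\[
P_tF(x+\epsilon\ell(0)\xi)=\E\Big[F(X_t^x+\epsilon\xi)\exp\Big(-\int_0^t(\eta_s^\epsilon,dB_s)-\frac12\int_0^t|\eta_s^\epsilon|^2ds\Big)\Big].
\]
Since $Db$ is bounded, $\eta^\epsilon/\epsilon$ is uniformly bounded, and it converges pointwise as $\epsilon\to0$. We may therefore differentiate at $\epsilon=0$:
\begin{equation}\label{ibp}
\begin{split}
\ell(0)\nabla P_tF(x)&=P_t(\nabla F)(x)+\E[F(X_t^x)N^\ell],\\
N^\ell&=\frac1{\sqrt2}\int_0^t\big(\ell(s)Db(X_s)-\ell'(s)\mathbb I\big)^\ts dB_s .
\end{split}
\end{equation}
From now on let $X_0\sim\pi$, so that $h_t(X_t)=\E[h(X_0)\mid X_t]$. Integrating \eqref{ibp} against $h\pi$ gives
\begin{equation}\label{weak}
-\int\nabla F\,h_t\,d\pi=\E\big[F(X_t)\big(G+h(X_0)M\big)\big]
\end{equation}
in each of the following two cases.
\begin{itemize}
\item[(a)] $t=1/2$ and $\ell(s)=2s$, with $G=0$ and $M=N^\ell$.
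\item[(b)] $t\le1$, $\ell\equiv1$ and $\J(h)<\infty$, with $G=\nabla h(X_0)$ and $M=\nabla\log\pi(X_0)+N^\ell$.
\end{itemize}
Case (a) is immediate. With $h=1$ it gives $\nabla\log\pi(X_{1/2})=\E[N^\ell\mid X_{1/2}]$, so $\nabla\log\pi$ is sub-Gaussian under $\pi$. In case (b), the log-Sobolev inequality and (F1) then show that $h|\nabla\log\pi|\in L^1(\pi)$. Also $\nabla h\in L^1(\pi)$ by the Cauchy--Schwarz inequality. Hence $h\pi\in W^{1,1}(\R^d)$, and we can integrate the left side of \eqref{ibp} by parts, which gives \eqref{weak}. In both cases, $M$ does not depend on $h$, and $\|M\|_\sg\le C_0$ with $C_0$ independent of $t$.

Identity \eqref{weak} says that $(\nabla h_t+h_t\nabla\log\pi)(X_t)=\E[G+h(X_0)M\mid X_t]$. For $h=1$ it says that $\nabla\log\pi(X_t)=\E[M\mid X_t]$. Combining the two,
\begin{equation}\label{score}
\nabla h_t(X_t)=\E\big[G+\big(h(X_0)-h_t(X_t)\big)M\mid X_t\big].
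\end{equation}

\emph{Step 2: a weighted Hellinger bound.} Put $u=\sqrt{h(X_0)}$ and $v=\sqrt{h_t(X_t)}$. Then $\E[u^2\mid X_t]=v^2$ and $\E[(u+v)^2\mid X_t]\le4v^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
|\E[G\mid X_t]|^2&\le v^2\,\E\big[|G|^2/u^2\mid X_t\big],\\
|\E[(u^2-v^2)M\mid X_t]|^2&\le4v^2\,\E\big[(u-v)^2|M|^2\mid X_t\big],
\end{align*}
with the convention $0/0=0$. So \eqref{score} gives
\[
\J(h_t)\le2\E\big[|G|^2/u^2\big]+8\E\big[(u-v)^2|M|^2\big].
\]
Let $z\ge0$ be a constant. We have $(u-v)^2\le2(u-z)^2+2(v-z)^2$. The function $s\mapsto(\sqrt s-z)^2$ is convex, so $(v-z)^2\le\E[(u-z)^2\mid X_t]$. Consequently
\[
\E\big[(v-z)^2|M|^2\big]\le\E\big[(u-z)^2\,\E[|M|^2\mid X_t]\big].
\]
Define a function $W\geq0$ by
\[
W(X_0)=16\,\E\Big[\,|M|^2+\E[|M|^2\mid X_t]\ \Big|\ X_0\Big].
\]
We have shown that
\begin{equation}\label{hell}
\J(h_t)\le2\E\big[|G|^2/u^2\big]+\pi\big((\sqrt h-z)^2W\big).
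\end{equation}
The weight $W$ does not depend on $h$. By Jensen's inequality, $\pi(e^{cW})\le2$ for $c=1/(32C_0^2)$.

\emph{Step 3: proof of \eqref{stab}.} Use case (b), in which $\E[|G|^2/u^2]=\J(h)$. Take $z=\pi(\sqrt h)$ and $f=\sqrt h-z$. By (F1) and the log-Sobolev and Poincar\'e inequalities,
\[
\pi(f^2W)\le c^{-1}\big(\Ent(f^2)+\|f\|_2^2\log2\big)\le C\|\nabla f\|_2^2\le C\J(h).
\]
Now \eqref{hell} gives \eqref{stab}.

\emph{Step 4: proof of \eqref{smooth}.} Use case (a), with $z=1$ and with $z=0$. For every $g\ge0$ in $L^1(\pi)$, \eqref{hell} gives
\[
\J(P^*_{1/2}g)\le\pi\big((g-1)^2W\big),\qquad\J(P^*_{1/2}g)\le\pi(gW).
\]
Choose $1<r<2<q$ with $q-1\le e^\rho(r-1)$. By homogeneity, assume $\pi(h)=1$. Split $h$ by Lemma \ref{split} with $V=P_{1/2}W$, which satisfies $\pi(e^{cV})\le2$ by Jensen's inequality. Apply the first bound to $g=P_{1/2}^*h^\flat$ and the second to $g=P_{1/2}^*h^\sharp$. Subadditivity, H\"older's inequality and (F3) give
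\begin{align*}
\J(P_1^*h)&\le\|P^*_{1/2}(h^\flat-1)\|_q^2\,\|W\|_{q/(q-2)}+\pi(h^\sharp V)\\
&\le C\|h^\flat-1\|_r^2+\pi(h^\sharp V)\le C\Ent(h).
\end{align*}

\textbf{Settings (A) and (C).} Here the argument is classical. By density in $H^1(\pi)$ and lower semicontinuity, it suffices to prove \eqref{stab} for $h=u^2+\epsilon$ with $\epsilon>0$. We take $u\in C_c^\infty(\R^d)$ in (C), and $u\in C^\infty(\Omega)$ with $\partial_nu=0$ in (A).

In (C), the drift $b^*$ also satisfies \eqref{OSL} for some $K$. By (F4), $|\nabla h_t|\le e^{Kt}P_t^*|\nabla h|$. Hence $|\nabla h_t|^2/h_t\le e^{2Kt}P_t^*(|\nabla h|^2/h)$, and integration gives \eqref{stab}.

In (A), we have $\partial_th_t=L^*h_t$, with $\partial_nh_t=0$ and $(\gamma,n)=0$ on $\partial\Omega$. Let $w=|\nabla h_t|^2/h_t$. For $t>0$, Bochner's formula gives
\[
(\partial_t-L^*)w=-2h_t\|\nabla^2\log h_t\|_{\mathrm F}^2-\frac2{h_t}\RAC(\nabla h_t,\nabla h_t)\le Cw .
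\]
Differentiating $\partial_nh_t=0$ along the tangent vector $\nabla h_t$ shows that $\partial_nw\le Sw$ on $\partial\Omega$, where $S$ is twice a bound on the second fundamental form. As is usual for non-convex boundaries (compare \cite[Chapter 3]{Wbook}), we fix a smooth weight $\chi>0$ with $\partial_n\chi=S\chi$. Green's formula gives
\[
\frac d{dt}\pi(w\chi)\le\pi\big(w(L\chi+C\chi)\big)+\int_{\partial\Omega}(\chi\partial_nw-w\partial_n\chi)\pi\le C\pi(w\chi),
\]
where $L$ acts as a differential operator. The datum $h$ lies in the domain of $L^*$, so $h_t\to h$ in $H^1$ as $t\to0$. Also $h_t\ge\epsilon$. Hence $\J(h_t)\to\J(h)$, and Gronwall's inequality gives \eqref{stab}.

In both settings, if $h$ lies between two positive constants, then \eqref{stab} and (F2) give
\[
\J(h_1)\le C\int_0^1\J(h_s)ds\le C\Ent(h).
\]
Truncation and lower semicontinuity extend this to all $h$.
\end{proof}

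\subsection{Upper and lower bounds on the rate}
We now transfer a decay estimate in $L^2(\pi)$ to the entropy and to the Fisher information.

\begin{lemma}\label{upper}
Let $0<\lambda<\kappa$, $m\ge0$ and $\omega(t)=(1+t)^{2m}e^{-2\lambda t}$. Suppose that $\theta(t)^2\le C\omega(t)$ for $t\ge0$. Then, for all $\pi$-densities $h$ and all $t\ge0$,
\[
\Ent(h_t)+\J(h_{t+1})\le C\omega(t)\Ent(h),\qquad\J(h_t)\le C\omega(t)\J(h).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{kernel}, a log-Sobolev inequality holds. Take $r$ from \eqref{kr} with $\alpha=\lambda$. By (F3), there is $t_0\ge1$ such that $\|P_{t_0}^*f\|_2\le\|f\|_r$ for all $f$. Note that $\omega(t-s)\le e^{2\lambda s}\omega(t)$ for $0\le s\le t$.

\smallskip
\noindent\textbf{Claim:} $\Ent(k_t^x)\le C\omega(t)\br x^2$ for $t\ge1$ and $x\in\Omega$.

\smallskip
\noindent\emph{Proof of Claim.} Put $\tau=1+\lambda^{-1}\log\br x$, so that $e^{2\lambda\tau}=e^{2\lambda}\br x^2$. If $1\le t\le\tau+t_0$, then $1\le Ce^{-2\lambda t}\br x^2$, and the claim follows from \eqref{kr} and (F1). Let $t>\tau+t_0$. By \eqref{kr}, $\|k^x_{\tau+t_0}\|_2\le\|k_\tau^x\|_r\le C$. Therefore
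\[
\Ent(k_t^x)\le\|k_t^x-1\|_2^2\le C\theta(t-\tau-t_0)^2\le Ce^{2\lambda\tau}\omega(t)\le C\omega(t)\br x^2 .
\]
This proves the claim.

\smallskip
By convexity and homogeneity, the claim gives, for every $g\ge0$ in $L^1(\pi)$,
\begin{equation}\label{mix}
\Ent(P_t^*g)\le\int\Ent(k_t^x)g(x)\pi(dx)\le C\omega(t)\,\pi(\br x^2g),\qquad t\ge1 .
\end{equation}
We next prove that $\Ent(h_t)\le C\omega(t)\Ent(h)$. For $t\le t_0$ this follows from monotonicity, so let $t\ge t_0$. If $\Ent(h)\ge1/2$, then (F1) and the Gaussian integrability of $\pi$ give $\pi(\br x^2h)\le C(1+\Ent(h))\le C\Ent(h)$, and \eqref{mix} suffices.

If $\Ent(h)<1/2$, split $h$ by Lemma \ref{split} with $V=\br x^2$. Then $\pi(h^\flat)\ge1/2$, and (F1) gives
\begin{align*}
\Ent(P_t^*h^\flat)&\le2\Var_\pi(P_t^*h^\flat)\le2\theta(t-t_0)^2\|P_{t_0}^*(h^\flat-1)\|_2^2\\
&\le C\omega(t)\|h^\flat-1\|_r^2\le C\omega(t)\Ent(h).
\end{align*}
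By \eqref{mix}, $\Ent(P_t^*h^\sharp)$ obeys the same bound. Subadditivity completes the entropy estimate.

By \eqref{smooth} and the log-Sobolev inequality,
\[
\J(h_{t+1})\le C\Ent(h_t)\le C\omega(t)\Ent(h)\le C\omega(t+1)\J(h).
\]
Times in $[0,1]$ are covered by \eqref{stab}.
\end{proof}

It remains to construct slowly decaying solutions.

\begin{lemma}\label{slow}
{\rm(i)} Assume a log-Sobolev inequality and $\kappa<\infty$. There is a $\pi$-density $h$ of finite entropy such that
\[
\Ent(h_t)\ge c(1+t)^{-2}e^{-2\kappa t},\qquad t\ge0 .
\]

{\rm(ii)} Assume $\kappa>0$. Then $P_t$ is compact on $L^2(\pi)$ for $t>0$, and $\sigma$ is the least real part of a nonzero eigenvalue of $-L$, or $\infty$ if there is none. If $\sigma<\infty$, then $\theta(t)\asymp(1+t)^me^{-\sigma t}$ with $m$ as in Theorem \ref{thm2}, and there is a bounded $\pi$-density $h$ such that $\Ent(h_t)\ge ce^{-2\sigma t}$ for $t\ge0$.
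\end{lemma}

\begin{proof}
(i) We are in setting (B) or (C). By (F3), $\pi(|y|\ge R)\le Ce^{-\delta R^2}$. By the definition of $\kappa$, we have $a(n)\ge e^{-\kappa n}$ for each integer $n\ge1$. So there are arbitrarily large points $x_n$ with $|\phi_n(x_n)|\ge\frac12e^{-\kappa n}|x_n|$. Put
\[
R_n=\tfrac14e^{-\kappa n}|x_n|,\qquad A_n=\{|y|\ge R_n\},\qquad w_n=n^{-2}|x_n|^{-2}.
\]
For each $n$, take $|x_n|\ge2$ so large that
\[
\mathbb P(X_n^{x_n}\in A_n)\ge\frac12,\qquad\log\frac{w_n}{2\pi(A_n)}-1\ge\frac\delta2R_n^2 .
\]
The first condition can be met by \eqref{track}. The second can be met because, for fixed $n$, $\log(1/w_n)$ is logarithmic in $|x_n|$ while $R_n^2$ is quadratic. Since $\sum_nw_n<1$, the function
\[
h=\sum_nw_nk_1^{x_n}+1-\sum_nw_n
\]
is a $\pi$-density. By convexity and Lemma \ref{kernel}, $\Ent(h)\le C\sum_nw_n\br{x_n}^2<\infty$.

We have $h_{n-1}\ge w_nk_n^{x_n}$, so $\nu_n:=\int_{A_n}h_{n-1}d\pi\ge w_n/2$. Jensen's inequality on $A_n$ gives
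\[
\Ent(h_{n-1})\ge\pi(A_n)\Psi\Big(\frac{\nu_n}{\pi(A_n)}\Big)\ge\nu_n\Big(\log\frac{\nu_n}{\pi(A_n)}-1\Big)\ge\frac\delta4w_nR_n^2=\frac\delta{64}\,\frac{e^{-2\kappa n}}{n^2}.
\]
Monotonicity of the entropy extends the bound to all times.

(ii) In setting (A), $P_t$ has a bounded kernel and is therefore compact. In (B) and (C), take $f\in C_c^\infty$ and apply (F2) with $\Phi(u)=u^2$ and (F4) to $f$ plus a constant. This gives
\[
t\|\nabla P_tf\|_2^2\le e^{2Kt}\int_0^t\|\nabla P_sf\|_2^2ds\le\tfrac12e^{2Kt}\|f\|_2^2 .
\]
So $P_t$ maps $L^2(\pi)$ boundedly into $H^1(\pi)$, and it is compact by Lemma \ref{kernel}.

We apply the spectral decomposition of compact semigroups \cite[Section V.3]{EN} on the complex mean-zero functions, where the growth bound is $-\sigma$, and $\sigma>0$ by (F3). It states that each right half-plane contains finitely many spectral values of the generator, all eigenvalues of finite algebraic multiplicity. On the invariant complement of their generalized eigenspaces, the growth bound is the supremum of the real parts of the remaining eigenvalues. With the Jordan form of the finite-dimensional part, this gives the statements on $\sigma$ and $\theta$.

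Finally, let $f\ne0$ satisfy $\pi(f)=0$ and $P_tf=e^{-\zeta t}f$, with $\operatorname{Re}\zeta=\sigma$. Choose a bounded $\pi$-density $h$ with $\pi(hf)\ne0$. Then
\[
\|h_t-1\|_2\|f\|_2\ge|\pi(h\,P_tf)|=e^{-\sigma t}|\pi(hf)| .
\]
Since $\|h_t\|_\infty\le\|h\|_\infty$, (F1) gives the lower bound on the entropy.
\end{proof}

\subsection{Main proof}
We begin with Corollary \ref{col2}, which is used in the proof of the theorem.

\begin{proof}[Proof of Corollary \ref{col2}]
If $\kappa>0$, Lemma \ref{kernel} gives a log-Sobolev inequality. Conversely, assume LSI($\rho$). By (F3), $\sigma\ge\rho$ and $\Ent(h_t)\le e^{-2\rho t}\Ent(h)$. If $\kappa<\infty$, comparison with Lemma \ref{slow}(i) gives $\kappa\ge\rho$. Hence $\lambda_*\ge\rho>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(ii) Let $\kappa>0$. By Corollary \ref{col2}, $\lambda_*>0$. For $0<\lambda<\lambda_*$, submultiplicativity gives $\theta(t)\le Ce^{-\lambda t}$. Lemma \ref{upper} with $m=0$ then gives \eqref{decay}. For the last statement, apply \eqref{decay} with some $\lambda'\in(\lambda,\lambda_*)$, and take $t_\lambda=\log C_{\lambda'}/(2\lambda'-2\lambda)$.

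(i) Sufficiency is part (ii). Conversely, assume \eqref{decay}. Let $h$ be a $\pi$-density between two positive constants, with $\J(h)<\infty$. By (F2),
\[
\Ent(h)-\Ent(h_t)\le\frac C{2\lambda}\J(h).
\]
The functions $h_t$ are uniformly bounded, have mean one, and satisfy $\|\nabla h_t\|_2\to0$. By the Poincar\'e inequality on large balls, or on $\Omega$ in setting (A), $h_t\to1$ in $\pi$-measure. Hence $\Ent(h_t)\to0$. By truncation, LSI($\lambda/C$) holds for all densities. Corollary \ref{col2} gives $\kappa>0$.

(iii) If $\lambda_*=\infty$, then by (ii) and the log-Sobolev inequality, any smooth positive $p_0$ with finite Fisher information will do. Otherwise take $h$ from Lemma \ref{slow}(i) if $\lambda_*=\kappa$, and from Lemma \ref{slow}(ii) if $\lambda_*=\sigma$. Let $p_0=h_1\pi$. This density is smooth and positive, and $\I(p_0\|\pi)<\infty$ by \eqref{smooth}. With $\rho$ a log-Sobolev constant, we have for every $\lambda\in(0,\lambda_*)$
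\[
c(1+t)^{-2}e^{-2\lambda_*t}\le2\rho\,\KL(p_t\|\pi)\le\I(p_t\|\pi)\le C_\lambda e^{-2\lambda t}\I(p_0\|\pi).
\]
Both limits follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col3}]
Part (i) is Lemma \ref{upper} with $m=0$. LSI($\rho$) implies Talagrand's inequality $\mathrm W_2(p,\pi)^2\le\frac2\rho\KL(p\|\pi)$; see \cite{OV,BoGL}. This gives (ii). Pinsker's inequality gives (iii).
\end{proof}

\section{The endpoint rate}\label{sec4}
When $\sigma<\kappa$, Lemma \ref{upper} can be applied with $\lambda=\sigma$, so nothing is lost in the exponent.

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $0\le\sigma<\kappa$, Lemma \ref{slow}(ii) applies, and $\sigma>0$ by Corollary \ref{col2}. Thus $\theta(t)^2\asymp(1+t)^{2m}e^{-2\sigma t}$. Lemma \ref{upper} with $\lambda=\sigma$ gives both upper bounds.

For the lower bounds, let $g\neq0$ be bounded with $\pi(g)=0$, and let $h=1+\epsilon g$. By Taylor's formula,
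\[
\lim_{\epsilon\to0}\frac{\Ent(h_t)}{\Ent(h)}=\frac{\|P_t^*g\|_2^2}{\|g\|_2^2}.
\]
Such $g$ are dense among the mean-zero functions in $L^2(\pi)$. So the supremum for the KL divergence is at least $\theta(t)^2$. For the Fisher information, start from $h_1$. Whenever $h_1\ne1$, the log-Sobolev inequality and \eqref{smooth} give
\[
\frac{\J(h_{t+1})}{\J(h_1)}\ge c\,\frac{\Ent(h_{t+1})}{\Ent(h)} .
\]
Hence the supremum for the Fisher information is at least $c\,\theta(t+1)^2$, which has the required order.
\end{proof}

\section{Examples}\label{sec5}
We first consider, on all of $\R^d$, the non-reversible Langevin dynamics that is the example of \cite{FL}:
\begin{equation}\label{IJ}
dX_t=-(\mathbb I+\mathbb J)\nabla U(X_t)dt+\sqrt2\,dB_t,\qquad\pi\propto e^{-U},
\end{equation}
where $\mathbb J$ is a constant skew-symmetric matrix. Let $\lambda_{\mathrm P}$ be the largest constant in the Poincar\'e inequality $\lambda_{\mathrm P}\Var_\pi(f)\le\|\nabla f\|_2^2$.

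\begin{proposition}\label{prop}
Suppose that $\nabla^2U$ is bounded and that $U(x)\ge c|x|^2-C$. Then, for every $\mathbb J$,
\[
\kappa_-:=\liminf_{|x|\to\infty}\frac{|\nabla U|^2}{2U}\ \le\ \kappa\ \le\ \limsup_{|x|\to\infty}\frac{|\nabla U|^2}{2U}=:\kappa_+ .
\]
If $\kappa_->0$, the exact rate for \eqref{IJ} satisfies $0<\min\{\lambda_{\mathrm P},\kappa_-\}\le\lambda_*\le\kappa_+$.
\end{proposition}

\begin{proof}
We are in setting (B), and $U$ is comparable to $|x|^2$ at infinity. Since $\mathbb J$ is skew-symmetric, $\frac d{dt}U(\phi_t)=-|\nabla U(\phi_t)|^2$. In particular $a$ is bounded, so $\kappa\ge0$. If $0<\alpha<\kappa_-$, then $|\nabla U|^2\ge2\alpha U-C$ everywhere. Gronwall's inequality gives $U(\phi_t(x))\le e^{-2\alpha t}U(x)+C$, so $a(t)\le Ce^{-\alpha t}$. In the same way, $a(t)\ge ce^{-\beta t}$ for $\beta>\kappa_+$. This proves the bounds on $\kappa$. By (F2) with $\Phi(u)=u^2$, we have $\sigma\ge\lambda_{\mathrm P}$. If $\kappa_->0$, then $\lambda_{\mathrm P}>0$ by Lemma \ref{kernel}.
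\end{proof}

No convexity of $U$ and no smallness of $\mathbb J$ are needed. The upper bound shows that no choice of $\mathbb J$ pushes the rate beyond $\kappa_+$, however much it enlarges the spectral gap.

\begin{example}[Each exponent can be the smaller one]\label{ex1}
Let $d=1$ and $b=-U'$, with $U''=1$ outside a compact set. Then $\kappa=1$ by Proposition \ref{prop}, and $\sigma=\lambda_{\mathrm P}$ by symmetry. If $\pi$ has variance larger than $1$, the test function $f(x)=x$ gives $\lambda_*=\sigma<1$.

Suppose instead that $U''\ge1$ and $U''\not\equiv1$. An eigenfunction $f$ for $\sigma$ satisfies the integrated Bochner identity
\[
\sigma\|f'\|_2^2=\|f''\|_2^2+\pi(U''f'^2).
\]
If $\sigma\le1$, then $f'$ is a nonzero constant and $U''\equiv1$, a contradiction. Hence $\lambda_*=1<\sigma$. The spectral gap therefore does not give the rate of the Fisher information, even for uniformly convex potentials.
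\end{example}

\begin{example}[The exact rate and the log-Sobolev constant]\label{ex2}
Let $\Omega=[-R,R]$ with $R\ge1$, and let $b=-U'$ with $U(x)=\sqrt{1+x^2}$. All constants in this example are independent of $R$. The tensors of \cite{BE,AC,FL} equal $U''$ and give the rate $(1+R^2)^{-3/2}$.

Translate a fixed smooth density with finite Fisher information so that it is supported in $[R-1,R]$. It has $\KL\ge R-C$ and $\I\le C$. So the best log-Sobolev constant is at most $C/R$ for large $R$. On the other hand, a log-concave law on the line with variance $v$ satisfies $\lambda_{\mathrm P}\ge1/(12v)$ by Bobkov \cite{Bob}. Here $v\le C$, so $\lambda_*=\lambda_{\mathrm P}\ge c$. Thus the curvature rate is of order $R^{-3}$, no estimate of the form \eqref{old} can do better than order $R^{-1}$, and the exact rate stays bounded away from zero.
\end{example}

\begin{example}[A drift that is not dissipative at infinity]\label{ex3}
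Let $d=2$ and $0<\epsilon<1$. Write $\vartheta$ for the polar angle and $x^\perp=(-x_2,x_1)$. Let $b$ be any smooth vector field with
\[
b(x)=-(\epsilon+\cos4\vartheta)\,x+x^\perp\qquad\text{for }|x|\ge1 .
\]
It is globally Lipschitz. Outside the unit disc, the flow satisfies $\dot\vartheta=1$ and $\frac d{dt}\log|x|=-\epsilon-\cos4\vartheta$. Hence $e^{-1/2}\le e^{\epsilon t}a(t)\le e^{1/2}$, and $\kappa=\epsilon$. So an invariant distribution exists, it satisfies a log-Sobolev inequality, and the Fisher information decays with the exact exponent $2\min\{\sigma,\epsilon\}>0$. We did not need to compute $\pi$.

There is no positive definite matrix $Q$ with $(Qx,b(x))\le0$ for all large $x$. Indeed, outside the unit disc $b$ commutes with the quarter turn $O$. The same inequality would therefore hold for $Q+O^\ts QO=(\operatorname{tr}Q)\mathbb I$. But $(x,b(x))=(1-\epsilon)|x|^2>0$ on the diagonals.
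\end{example}

\section*{Appendix: Semigroup facts without reversibility}
We explain why (F2) and (F3) hold without symmetry or growth conditions.

The operators $L$ and $L^*$ are formally adjoint in $L^2(\pi)$, because $\nabla\cdot(\pi\gamma)=0$. In setting (A) we have $(\gamma,n)=0$, so their Neumann semigroups are adjoint. On $\R^d$, their semigroups killed outside a ball are adjoint. By monotone convergence, so are their minimal semigroups. Invariance of $\pi$ then gives $P_t^*1=1$, so the diffusion with generator $L^*$ does not explode.

Let $Y$ be this diffusion with $Y_0\sim\pi$, and let $h$ lie between two positive constants. The process $h_{t-s}(Y_s)=\E[h(Y_t)\mid\mathcal F_s]$, $0\le s\le t$, is a bounded continuous martingale. Its quadratic variation is $2\int_0^s|\nabla h_{t-u}|^2(Y_u)du$. This is the trajectorial viewpoint of Fontbona and Jourdain \cite{FJ}. For a smooth function $\Phi(t,u)$, It\^o's formula and stationarity give, in integrated form,
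\[
\frac d{dt}\pi\big(\Phi(t,h_t)\big)=\pi\big(\partial_t\Phi(t,h_t)-\partial_u^2\Phi(t,h_t)|\nabla h_t|^2\big).
\]
This contains (F2), and the same argument applies to $P_t$.

Now assume LSI($\rho$). The Poincar\'e inequality and the Gaussian integrability concern $\pi$ alone; see \cite[Chapter 5]{BGL}. The choices $\Phi=u^2$ and $\Phi=u\log u$ give the decay of $\theta$ and of the entropy. The choice $\Phi=u^{q(t)}$ gives Gross's identity \cite{Gross}
\[
\frac d{dt}\log\|h_t\|_{q(t)}=\frac{q'\Ent(h_t^q)-(q-1)\J(h_t^q)}{q^2\,\pi(h_t^q)} .
\]
The right side is nonpositive when $q'=2\rho(q-1)$. Truncation and the inequality $|P_t^*f|\le P_t^*|f|$ complete the proof of (F3).

\end{document}
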